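\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,bm,enumerate,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of Dimension-free Tail Inequalities for Sums of Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Hsieh and Tao obtained dimension-free tail inequalities for a non-negative sublinear function of a sum of independent random matrices, under a domination condition on certain infinite diagonal matrices. We give an elementary proof of these inequalities, with the same constants, for every partition of the summands and every threshold, and without independence. It rests on two observations: 1) the domination condition is equivalent to an almost sure bound on each summand; and 2) the stated tail bound is less than one only at thresholds that the triangle inequality already excludes. No Laplace transform, trace inequality or optimization is needed. The argument also identifies the best tail bound that the condition permits. Finally, we treat unbounded summands under an exponential moment condition, and we show by example that a first-moment condition is not enough.
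\end{abstract}

\begin{IEEEkeywords}
Random matrix, tail inequality, dimension-free, matrix norm, moment domination
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{ail} inequalities for a sum ${\bf Y}=\sum_{k=1}^K{\bf X}_k$ of random matrices estimate the probability that an eigenvalue or a norm of ${\bf Y}$ is large. They are standard tools in quantum information \cite{aw}, numerical linear algebra and machine learning \cite{tropp15}.

The usual way to prove them is the matrix Laplace-transform method of Ahlswede and Winter \cite{aw}, which Tropp \cite{tropp12} sharpened by means of Lieb's concavity theorem. For independent zero-mean Hermitian summands with $\lambda_{\max}({\bf X}_k)\leq L$ and $v=\lambda_{\max}(\sum_k\mathbb{E}{\bf X}_k^2)$, it yields \cite[Theorem 6.1]{tropp12}
\begin{equation*}
\mathbb{P}\{\lambda_{\max}({\bf Y})\geq t\}\leq {\rm dim}({\bf Y})\cdot\exp\left(-\frac{v}{L^2}\,\Gamma\Big(\frac{Lt}{v}\Big)\right),\quad t>0,
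\end{equation*}
where
\begin{equation}\label{eq:gamma}
\Gamma(x):=(1+x)\log(1+x)-x,\quad x\geq0.
\end{equation}
Much later work concerns the factor ${\rm dim}({\bf Y})$. Hsu {\it et al.} \cite{hkz} and Minsker \cite{minsker} replaced it by an intrinsic dimension, and Zhivotovskiy \cite{zhiv} obtained effective-rank bounds from a variational principle.

Zhang, Du and Tao \cite{zdt} took another route, in which the largest singular value is encoded in the trace of an infinite diagonal matrix. Zhang, Hsieh and Tao \cite{zht} developed this idea for a general non-negative sublinear function $\mu$. Their main result \cite[Theorems III.1 and III.2]{zht} is a Bennett-type bound on $\mathbb{P}\{\mu({\bf Y})\geq t\}$ that contains no dimension. Their argument, which is the only one we know, has five stages:
\begin{enumerate}[(i)]
\item a representation of ${\rm e}^{\theta\mu({\bf Y})}$ as a trace;
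\item sub-additivity and super-additivity properties of the diagonal matrices;
\item the sub-additivity of matrix cumulant generating functions \cite[Lemma 3.4]{tropp12};
\item a smooth majorant of $\max\{\theta,\theta^K\}$;
\item a minimization over $\theta$.
\end{enumerate}

\subsection{Overview of Main Results}

We prove the same result without any of these stages. The hypothesis of \cite{zht} compares each ${\bf X}_k$ with a fixed matrix ${\bf B}_k$, and by Markov's inequality it forces $\mu({\bf X}_k)\leq\mu({\bf B}_k)$ almost surely. The conclusion of \cite{zht} has two parameters, $\tau\geq 1$ and $\phi_\Omega\geq\sum_k\mu({\bf B}_k)$, and it can be rewritten as
\begin{equation*}
\mathbb{P}\{\mu({\bf Y})\geq t\}\leq\exp\left(\phi_\Omega\left[\Gamma\Big(\frac1\tau\Big)-\Gamma\Big(\frac{t}{\tau\phi_\Omega}\Big)\right]\right).
\end{equation*}
If $t\leq\phi_\Omega$, the right-hand side is at least one. If $t>\phi_\Omega$, the left-hand side is zero.

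The inequalities themselves are due to \cite{zht}, and the scalar facts we use are classical. Our contribution is the reduction just described, together with its consequences for the scope of the inequalities.

Section \ref{sec:notation} fixes the notation and characterizes the hypothesis. Section \ref{sec:main} states the tail inequalities and examines weaker hypotheses. Section \ref{sec:app} deals with matrix random series and martingales, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix, whose first two parts form the entire proof of the main theorem.

\section{Preliminaries and Notations}\label{sec:notation}

This section recalls the setting of \cite{zht} and translates its hypothesis into a scalar statement.

\subsection{Matrix Functions}

Let $\mathbb{M}$ be a set of matrices, of finite or infinite size, that is closed under addition and under multiplication by non-negative scalars. As in \cite{zht}, the function $\mu:\mathbb{M}\to\mathbb{R}$ satisfies, for all ${\bf A},{\bf B}\in\mathbb{M}$ and $\theta\geq0$:
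\begin{description}
\item[(C1)] $\mu({\bf A})\geq0$;
\item[(C2)] $\mu(\theta{\bf A})=\theta\mu({\bf A})$;
\item[(C3)] $\mu({\bf A}+{\bf B})\leq\mu({\bf A})+\mu({\bf B})$.
\end{description}
Every matrix norm qualifies, including the sum of the $j$ largest singular values. Whenever $\mu$ is applied to a random matrix, the result is assumed to be measurable.

\subsection{Infinite-dimensional Diagonal Matrices}

Write $\bm{\Lambda}[a_0,a_1,\cdots]$ for the diagonal matrix with the listed entries. For $\theta>0$, let
\begin{equation*}
{\bf D}_\mu[\theta;{\bf B}]:=\log\big(1+\theta\mu({\bf B})\big)\cdot\bm{\Lambda}[0,1,2,3,\cdots].
\end{equation*}
The hypothesis of \cite{zht} on a random matrix ${\bf X}\in\mathbb{M}$ and a fixed matrix ${\bf B}\in\mathbb{M}$ is
\begin{equation}\label{eq:cond}
\mathbb{E}\,{\rm e}^{{\bf D}_\mu[\theta;{\bf X}]}\preceq{\rm e}^{{\bf D}_\mu[\theta;{\bf B}]}.
\end{equation}
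The semidefinite order compares diagonal matrices entry by entry, so \eqref{eq:cond} means that
\begin{equation}\label{eq:moments}
\mathbb{E}\big(1+\theta\mu({\bf X})\big)^n\leq\big(1+\theta\mu({\bf B})\big)^n,\quad n=0,1,2,\cdots.
\end{equation}

\begin{proposition}\label{prop:bounded}
For each $\theta>0$, Condition \eqref{eq:cond} holds if and only if $\mu({\bf X})\leq\mu({\bf B})$ almost surely.
\end{proposition}

This is an instance of the familiar fact that $L^n$ norms tend to the $L^\infty$ norm ({\it cf.} \cite[Chapter 3]{rudin}). In particular, it makes no difference whether \eqref{eq:cond} is assumed for one $\theta>0$ or for all of them.

\section{Main Results}\label{sec:main}

We first state the tail inequalities and compare them with their original form. We then ask how far Condition \eqref{eq:cond} can be relaxed.

\subsection{Dimension-free Tail Inequalities}

Let ${\bf X}_1,\cdots,{\bf X}_K\in\mathbb{M}$ be random matrices with sum ${\bf Y}$, and let ${\bf B}_1,\cdots,{\bf B}_K\in\mathbb{M}$ be fixed. For a partition $\Omega=\{\Omega_1,\cdots,\Omega_I\}$ of $\{1,\cdots,K\}$, put
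\begin{equation*}
u_i:=\max_{k\in\Omega_i}\mu({\bf B}_k),\qquad
\tau:=\max_{1\leq i\leq I}|\Omega_i|,\qquad
\phi_\Omega:=\sum_{i=1}^I\big[(1+u_i)^{|\Omega_i|}-1\big],
\end{equation*}
and
\begin{equation}\label{eq:alpha}
\alpha_1(\tau):=\frac{\tau+1}{\tau}\left(\log\frac{\tau+1}{\tau}-1\right).
\end{equation}
The bounds divide by $\phi_\Omega$, so we take $\phi_\Omega>0$. (If $\phi_\Omega=0$, then \eqref{eq:sure} below still holds and gives $\mu({\bf Y})=0$ almost surely.)

\begin{theorem}\label{thm:main}
Suppose that each pair $({\bf X}_k,{\bf B}_k)$ satisfies \eqref{eq:cond} for some $\theta>0$. The ${\bf X}_k$ may be dependent. Then
\begin{equation}\label{eq:sure}
\mu({\bf Y})\leq\sum_{k=1}^K\mu({\bf B}_k)\leq\phi_\Omega\quad\mbox{almost surely},
\end{equation}
and, for every $t>0$,
\begin{align}
\mathbb{P}\{\mu({\bf Y})\geq t\}
&\leq{\rm e}^{\phi_\Omega(1+\alpha_1(\tau))}\cdot\exp\left(-\phi_\Omega\,\Gamma\Big(\frac{t}{\tau\phi_\Omega}\Big)\right)\label{eq:bennett}\\
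&\leq{\rm e}^{\phi_\Omega(1+\alpha_1(\tau))}\cdot\exp\left(-\frac{t^2/2}{\tau^2\phi_\Omega+\tau t/3}\right)\label{eq:bernstein}\\
&\leq{\rm e}^{\phi_\Omega(1+\alpha_1(\tau))}\cdot
\begin{cases}
{\rm e}^{-t^2/(4\tau^2\phi_\Omega)},&\mbox{if $t<3\tau\phi_\Omega$;}\\
{\rm e}^{-3t/(4\tau)},&\mbox{if $t\geq3\tau\phi_\Omega$.}
\end{cases}\label{eq:split}
\end{align}
\end{theorem}

For independent summands, \eqref{eq:bennett}--\eqref{eq:split} are Theorem III.2 of \cite{zht}. The partition with one block, for which $\tau=K$, gives Theorem III.1 of \cite{zht}. The master inequalities \cite[Propositions III.1 and III.2]{zht} and the Azuma--Hoeffding type inequality \cite[Theorem III.3]{zht} also follow from \eqref{eq:sure}.

\begin{corollary}\label{cor:master}
Under the hypothesis of Theorem \ref{thm:main}, let $g$ be any function with $g(\theta)\geq\theta$ for all $\theta>0$. Then, for every $t>0$,
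\begin{equation}\label{eq:master}
\mathbb{P}\{\mu({\bf Y})\geq t\}\leq\inf_{\theta>0}{\rm e}^{-\theta t+g(\theta)\phi_\Omega}
\qquad\mbox{and}\qquad
\mathbb{P}\{\mu({\bf Y})\geq t\}\leq\exp\left(\frac{\phi_\Omega}{4}-\frac{t^2}{4\phi_\Omega}\right).
\end{equation}
\end{corollary}

In \cite{zht}, the first of these requires $g(\theta)\geq\max\{\theta,\theta^\tau\}$, and the second requires blocks of size at most two.

\begin{remark}\label{rem:sharp}
Let $b:=\sum_k\mu({\bf B}_k)$. By \eqref{eq:sure}, the tail probability is zero for $t>b$. For $t\leq b$ it can equal one: choose ${\bf A}\in\mathbb{M}$ with $\mu({\bf A})=1$ and take the constant, hence independent, summands ${\bf X}_k=\mu({\bf B}_k){\bf A}$. The best tail bound under Condition \eqref{eq:cond} is therefore the indicator of $\{t\leq b\}$.
\end{remark}

\begin{remark}\label{rem:partition}
The proof in \cite{zht} is written out for one block, and general partitions are treated by analogy. That method bounds $\mathbb{E}\,{\rm e}^{\theta\mu({\bf Y})}$ by $\exp\big(\prod_k(1+\theta\mu({\bf B}_k))-1\big)$ and then needs this exponent to be at most $g(\theta)\phi_\Omega$ (see the proof of \cite[Lemma VI.1]{zht}). With several blocks this step can fail. For singleton blocks, $\mu({\bf B}_k)=1$ and $g(\theta)=\theta=1$, it reads $2^K-1\leq K$. The present proof has no such step and covers all partitions at once.
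\end{remark}

\begin{remark}\label{rem:eigen}
The function $|\sum_{i\leq j}\lambda_i(\cdot)|$ on Hermitian matrices, with the eigenvalues in decreasing order, is listed in \cite{zht} as an example of (C1)--(C3). In general it satisfies neither (C3) nor the tail bound. Take $j=1$, $s>1$, ${\bf X}_1={\bf B}_1=\bm{\Lambda}[1,-s]$ and ${\bf X}_2={\bf B}_2=\bm{\Lambda}[-s,1]$. The function equals $1$ on each summand, so the bounds do not depend on $s$, but it equals $s-1$ on the sum. The positive part $\max\{0,\sum_{i\leq j}\lambda_i(\cdot)\}$ does satisfy (C1)--(C3), because $\sum_{i\leq j}\lambda_i({\bf A})$ is the maximum of ${\rm tr}({\bf PA})$ over orthogonal projections ${\bf P}$ of rank $j$ \cite{fan}.
\end{remark}

\subsection{Weaker Moment Conditions}

By Proposition \ref{prop:bounded}, Condition \eqref{eq:cond} excludes every summand for which $\mu({\bf X}_k)$ is unbounded. For independent summands of this kind, Chernoff's scalar method \cite{chernoff} recovers the same inequalities from one exponential moment.

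\begin{proposition}\label{prop:unbounded}
Fix $t>0$ and let $\theta_t:=\tau^{-1}\log\big(1+t/(\tau\phi_\Omega)\big)$. If ${\bf X}_1,\cdots,{\bf X}_K$ are independent and
\begin{equation}\label{eq:mgf}
\mathbb{E}\,{\rm e}^{\theta_t\mu({\bf X}_k)}\leq{\rm e}^{\theta_t\mu({\bf B}_k)},\quad 1\leq k\leq K,
\end{equation}
then \eqref{eq:bennett}--\eqref{eq:split} hold for this $t$.
\end{proposition}

For example, if $\mu({\bf B}_k)\geq\log\mathbb{E}\,{\rm e}^{\mu({\bf X}_k)}$, then Jensen's inequality gives \eqref{eq:mgf} whenever $\theta_t\leq1$, that is, for $t\leq\tau({\rm e}^\tau-1)\phi_\Omega$. This applies to any norm of finite Gaussian matrices.

On the other hand, no finite part of \eqref{eq:moments} is sufficient, even for one scalar summand.

\begin{proposition}\label{prop:example}
Let $K=1$, $\mathbb{M}=\mathbb{R}$, $\mu=|\cdot|$ and ${\bf B}_1=1$. For every integer $N\geq1$, there is a bounded symmetric random variable ${\bf X}_1$ that satisfies \eqref{eq:moments} for all $n\leq N$ and all $\theta>0$, and whose tail probability exceeds each of the bounds \eqref{eq:bennett}--\eqref{eq:split} at some $t$.
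\end{proposition}

The case $N=1$ shows that $\mathbb{E}\mu({\bf X})\leq\mu({\bf B})$ does not imply \eqref{eq:cond}, contrary to \cite[Proposition III.3]{zht}. The main theorem of \cite{zht} assumes \eqref{eq:cond} itself and is not affected.

\section{Applications in Matrix Random Series and Martingales}\label{sec:app}

Let $\mu$ be a norm, let ${\bf A}_1,\cdots,{\bf A}_K$ be fixed matrices, and let $\xi_1,\cdots,\xi_K$ be random variables with $|\xi_k|\leq c$ almost surely. Theorem \ref{thm:main} applies to ${\bf X}_k=\xi_k{\bf A}_k$ and ${\bf B}_k=c{\bf A}_k$, whatever the joint distribution of the weights. It gives the bounds for the series $\sum_k\xi_k{\bf A}_k$ in \cite[Corollary III.1]{zht}. That corollary is stated under the weaker assumption $\mathbb{E}|\xi_k|\leq c$, which is insufficient by Proposition \ref{prop:example} with $N=1$.

Theorem \ref{thm:main} and Corollary \ref{cor:master} also apply directly to a matrix martingale difference sequence whose terms satisfy \eqref{eq:cond}. This yields \cite[Theorem VII.1]{zht}, with the argument $t/(2\tau\phi_\Omega)$ of $\Gamma$ improved to $t/(\tau\phi_\Omega)$. The martingale property plays no role.

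\section{Conclusion}\label{sec:conclusion}

The dimension-free tail inequalities of \cite{zht} follow from Markov's inequality, the triangle inequality and elementary scalar estimates, and they hold under arbitrary dependence. The proof also shows their limitation: under the stated hypothesis they contain no more information than the almost sure bound $\mu({\bf Y})\leq\sum_k\mu({\bf B}_k)$. For independent unbounded summands, an exponential moment condition gives the inequalities at a specified threshold, whereas no fixed number of the moment conditions \eqref{eq:moments} gives them at all thresholds.

\appendix[Proof of Main Results]

\subsection{Proof of Proposition \ref{prop:bounded}}

\begin{IEEEproof}
Assume \eqref{eq:moments} and let $s>\mu({\bf B})$. By Markov's inequality,
\begin{equation*}
\mathbb{P}\{\mu({\bf X})\geq s\}\leq\left(\frac{1+\theta\mu({\bf B})}{1+\theta s}\right)^n\longrightarrow0\quad\mbox{as $n\to\infty$.}
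\end{equation*}
Letting $s$ decrease to $\mu({\bf B})$ gives $\mathbb{P}\{\mu({\bf X})>\mu({\bf B})\}=0$. The converse holds because $(1+\theta x)^n$ is non-decreasing in $x\geq0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{IEEEproof}
By (C3), Proposition \ref{prop:bounded} and Bernoulli's inequality $mu\leq(1+u)^m-1$, almost surely
\begin{equation*}
\mu({\bf Y})\leq\sum_{k=1}^K\mu({\bf X}_k)\leq\sum_{k=1}^K\mu({\bf B}_k)\leq\sum_{i=1}^I|\Omega_i|\,u_i\leq\phi_\Omega .
\end{equation*}
This is \eqref{eq:sure}, and it proves \eqref{eq:bennett} for $t>\phi_\Omega$. Comparing \eqref{eq:gamma} with \eqref{eq:alpha} shows that $1+\alpha_1(\tau)=\Gamma(1/\tau)$, so the right-hand side of \eqref{eq:bennett} equals
\begin{equation}\label{eq:rewrite}
\exp\left(\phi_\Omega\left[\Gamma\Big(\frac1\tau\Big)-\Gamma\Big(\frac{t}{\tau\phi_\Omega}\Big)\right]\right).
\end{equation}
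For $t\leq\phi_\Omega$ this is at least one, since $\Gamma'(x)=\log(1+x)\geq0$. Hence \eqref{eq:bennett} holds for all $t>0$.

The other two lines are the usual passage from Bennett's bound to Bernstein's ({\it cf.} \cite[Theorem 6.1]{tropp12}), which we include for completeness. Let $h(x):=x^2/(2+2x/3)$. Both $\Gamma$ and $h$ vanish at $0$ together with their first derivatives, and
\begin{equation*}
\Gamma''(x)=(1+x)^{-1}\geq(1+x/3)^{-3}=h''(x),\quad x\geq0.
\end{equation*}
Thus $\Gamma\geq h$, and taking $x=t/(\tau\phi_\Omega)$ gives \eqref{eq:bernstein}. Bounding the denominator $\tau^2\phi_\Omega+\tau t/3$ by twice its larger term gives \eqref{eq:split}.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:master}}

\begin{IEEEproof}
If $t>\phi_\Omega$, the probability is zero by \eqref{eq:sure}. If $t\leq\phi_\Omega$, every exponent in \eqref{eq:master} is non-negative.
\end{IEEEproof}

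\subsection{Proof of Proposition \ref{prop:unbounded}}

\begin{IEEEproof}
By (C3), Markov's inequality, independence, \eqref{eq:mgf} and $\sum_k\mu({\bf B}_k)\leq\phi_\Omega$,
\begin{equation*}
\mathbb{P}\{\mu({\bf Y})\geq t\}\leq{\rm e}^{-\theta_t t}\prod_{k=1}^K\mathbb{E}\,{\rm e}^{\theta_t\mu({\bf X}_k)}\leq{\rm e}^{\theta_t(\phi_\Omega-t)}.
\end{equation*}
Put $x=t/(\tau\phi_\Omega)$, so that $\Gamma'(x)=\tau\theta_t$. Since $\Gamma$ is convex,
\begin{equation*}
\theta_t(\phi_\Omega-t)=\phi_\Omega\,\Gamma'(x)\Big(\frac1\tau-x\Big)\leq\phi_\Omega\left[\Gamma\Big(\frac1\tau\Big)-\Gamma(x)\right].
\end{equation*}
In view of \eqref{eq:rewrite}, this proves \eqref{eq:bennett}. The numerical inequalities \eqref{eq:bernstein} and \eqref{eq:split} were shown above.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:example}}

\begin{IEEEproof}
Fix $t\geq3$. Let ${\bf X}_1$ take each of the values $\pm t$ with probability $t^{-N}/2$, and the value $0$ otherwise. Then $\mathbb{E}|{\bf X}_1|^j=t^{j-N}\leq1$ for $1\leq j\leq N$, so the binomial theorem gives \eqref{eq:moments} for all $n\leq N$ and $\theta>0$. Here $\tau=\phi_\Omega=1$, and the largest of the three bounds, namely \eqref{eq:split}, equals $4{\rm e}^{-1-3t/4}$. For large $t$ this is less than $\mathbb{P}\{|{\bf X}_1|\geq t\}=t^{-N}$. When $N=1$, the choice $t=3$ already works, since $4{\rm e}^{-13/4}<1/3$.
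\end{IEEEproof}

\end{document}
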